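\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb{R}}}
\def\err{{\rm err}}
\def\one{{\mathbf 1}}
\def\uu{{\mathbf u}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Optimal approximation of smooth functions\\ by expand-and-sparsify representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expand-and-sparsify representation takes $m$ random projections of a unit vector $x\in\R^d$ and records which $k$ of them are largest. Dasgupta and Tosh showed that linear functions of this binary code approximate Lipschitz functions uniformly, with error about $(k/m)^{1/(d-1)}$. We show that the code can also exploit higher derivatives, and we bound the number of active units this takes.

Let $d\ge4$ and let the target have $s$ derivatives. With the original random matrix, explicit weights achieve error $\tilde O(m^{-s/(d+2s-3)})$ for a suitable $k$. If the lengths of the rows are perturbed slightly at random, the error falls to $\tilde O(m^{-s/(d-1)})$ for all $s\le d/2$, once $k$ is of order $m^{2(s-1)/(d-2)}$. Up to logarithms, no $m$ features of any kind do better. A Gaussian matrix attains the same rate when a constant fraction of the units is active. Finally, for $s>1$, no matrix can attain this rate unless $k$ grows as a power of $m$.
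\end{abstract}

\section{Introduction}

In the olfactory circuit of the fly, some fifty input channels are wired at random to some two thousand Kenyon cells, and inhibition silences all but a few percent of these cells. A standard model of this circuit~\cite{DSN17,DT20} encodes a unit vector $x\in\R^d$ in two steps.
\begin{enumerate}
\item Expansion: compute $\Theta x\in\R^m$, where the rows $\theta_1,\ldots,\theta_m$ of $\Theta$ are independent draws from a distribution $\nu$.
\item Winner-take-all sparsification: set $z_j(x)=1$ for the $k$ indices with the largest values of $\theta_j\cdot x$, and $z_j(x)=0$ for the others.
\end{enumerate}

The main theorem of Dasgupta and Tosh~\cite[Theorem 3]{DT20} takes $\nu$ uniform on the unit sphere. It says that for any $1$-Lipschitz $f$, with high probability some linear function of $z$ is everywhere within
\begin{equation}
O\left(\left((k+\log m)/m\right)^{1/(d-1)}\right)
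\label{eq:old}
\end{equation}
of $f$. The analysis has since been carried over to classification~\cite{S24} and to density and mode estimation~\cite{ST26}, again for functions with at most one derivative. A recent study of learned expansion maps~\cite{ARS26} still rests on (\ref{eq:old}). We know of no better exponent for smoother targets.

This leaves two questions. (1) A linear function of $z$ is piecewise constant. Can it nonetheless benefit from $s>1$ derivatives? (2) If it can, how sparse may the code be?

We begin with the architecture of~\cite{DT20} unchanged, and show that a different choice of weights raises the exponent from $1/(d-1)$ to $s/(d+2s-3)$ (Theorem~\ref{thm:unit}). Our main result (Theorem~\ref{thm:main}) lets the lengths of the rows vary in a narrow range around $1$. Up to logarithmic factors, the uniform error is then at most
\begin{equation}
m^{-s/(d-1)}\ +\ m^{-1/(d-1)}\,k^{-(d-2)/(2d-2)} .
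\label{eq:new}
\end{equation}
The first term cannot be improved by any $m$ features (Theorem~\ref{thm:lower}(a)), and it dominates when $k\ge m^{2(s-1)/(d-2)}$. So for $s\le d/2$, the number of units needed for accuracy $\epsilon$ drops from about $\epsilon^{-(d-1)}$ to about $\epsilon^{-(d-1)/s}$. When $k$ is proportional to $m$, the optimal rate also holds for Gaussian rows, and for the original architecture if two zeros are appended to the input (Theorem~\ref{thm:other}).

As for the second question, (\ref{eq:new}) improves as $k$ grows, unlike (\ref{eq:old}). Some dependence of this kind is unavoidable. For every matrix, even a linear target has error at least of order $m^{-1/(d-1)}k^{-4/3+1/(d-1)}$ (Theorem~\ref{thm:lower}(b)).

The closest results on higher smoothness concern shallow networks with no sparsity constraint. For threshold units in dimension $D$, the rate $m^{-s/D}$ is known in $L^2$ for $s\le(D+1)/2$, with prescribed hidden parameters~\cite{P98} and, up to logarithms, with random ones~\cite{LMX25}. In the uniform norm it is known, up to logarithms, with parameters adapted to the target~\cite{MSX24}. Our range of $s$ is the same, with $D=d-1$. In our setting the error is uniform, the rows are random, only $k$ units fire, and the firing threshold depends on $x$ and on all the rows.

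Several of our tools are borrowed. The weights of Theorem~\ref{thm:unit} come from iterating Tukey's twicing~\cite{T77}, and the case $s=2$ parallels noiseless nearest neighbor regression~\cite{BD15}. For the main theorem we use a localized form of Radon inversion~\cite{H99}, whose global form underlies~\cite{MSX24}. We correct sampling errors with fresh batches of rows, as in the golfing scheme of Gross~\cite{G11}. The lower bounds use the classical argument for widths~\cite{P85} and Dey's bound on planar $k$-sets~\cite{D98}.

Proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}

Throughout, $d\ge4$, $s\ge1$, $S$ is the unit sphere of $\R^d$, and
$$D=d-1,\qquad \sigma=d/2,\qquad \Lambda=\log(m/\delta),$$
where $0<\delta\le1/3$ is a failure probability. Constants $C,c>0$ depend only on $d$ and $s$, as do those implicit in $O(\cdot)$ and $\asymp$. The quantity of interest is
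$$\err(f)=\inf_{w\in\R^m}\ \sup_{x\in S}\,|f(x)-w\cdot z(x)|.$$
Our upper bounds hold however ties are broken.

We measure smoothness with the rotation fields $x_a\partial_b-x_b\partial_a$. Let $\nabla^ju$ stand for the result of applying any $j$ of them to $u$. Write $s=n+\alpha$ with $n$ an integer and $0<\alpha\le1$. Then $\|f\|_{C^s}$ is the largest of the sup norms of the $\nabla^jf$, $j\le n$, and the $\alpha$-H\"older constants of the $\nabla^nf$. This is equivalent to the usual H\"older norm, and $s=1$ is the Lipschitz case.

A {\it local average of radius $r$} is an operator $Au(x)=\int u\,d\mu_x$ that commutes with orthogonal maps, where each $\mu_x$ is a probability measure on the points of $S$ within distance $r$ of $x$.

\begin{lemma}
A local average $A$ of radius $r$ satisfies $\|Au\|_{C^s}\le\|u\|_{C^s}$. For integers $n\ge s$, it satisfies $\|(1-A)^nu\|_\infty\le C2^nr^s\|u\|_{C^s}$.
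\label{lem:avg}
\end{lemma}

All our probability estimates come from the following uniform form of Bernstein's inequality.

\begin{lemma}
Fix a bounded measurable $g:\R^d\to\R$ and draw $\theta_1,\ldots,\theta_n$ independently from $\nu$, where $n\le m$. With probability at least $1-\delta/m^2$, every set $H$ that is a halfspace or a difference of two halfspaces satisfies
$$\Big|\frac1n\sum_{j:\theta_j\in H}g(\theta_j)-\int_Hg\,d\nu\Big|\ \le\ C\sqrt{\frac\Lambda n\int_Hg^2\,d\nu}+C\,\frac\Lambda n\,\|g\|_\infty .$$
\label{lem:bern}
\end{lemma}

Each upper bound below uses this lemma $O(m)$ times and is trivial or vacuous for bounded $m$. The failure probabilities therefore sum to at most $\delta$.

\section{Approximation with rows of unit length}

Suppose $\nu$ is uniform on $S$. The winners at $x$ are then the $k$ rows nearest to $x$. With weights $h(\theta_j)/k$, the output is close to $Ah(x)$, where $A$ averages over the cap of mass $k/m$ centered at $x$. We therefore want $Ah$ to be close to $f$, and we take
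$$h=\sum_{0\le i<s}(1-A)^if,\qquad \widehat f(x)=\frac1k\sum_{j}h(\theta_j)z_j(x).$$

\begin{thm}
Let $\nu$ be uniform on $S$, let $1\le k\le m$, and put $r=((k+\Lambda)/m)^{1/D}$. If $\|f\|_{C^s}\le1$, then with probability at least $1-\delta$,
$$\sup_{x\in S}|\widehat f(x)-f(x)|\ \le\ C\left(r^s+r\sqrt{\frac{\Lambda}{k+\Lambda}}\right).$$
\label{thm:unit}
\end{thm}

For $s=1$ this is (\ref{eq:old}). Taking $k\asymp\Lambda(m/\Lambda)^{(2s-2)/(D+2s-2)}$ gives error $O((\Lambda/m)^{s/(D+2s-2)})$, and this exponent exceeds $1/D$ for every $s>1$.

To do better, we must resolve features of $f$ much finer than the caps. With unit rows all the caps have nearly the same radius, and averaging over caps of a single radius can annihilate a spherical harmonic~\cite{U54}. This suggests letting the radii vary.

\section{Approximation with rows of varying length}

Scaling all rows by one factor does not change $z$. We normalize a rotation-invariant $\nu$ so that
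\begin{equation}
\nu(\{\theta:\theta\cdot x\ge1\})=k/m\quad\mbox{for $x\in S$},
\label{eq:norm}
\end{equation}
and put $\pi=(m/k)\nu$. For $0<r\le1/10$, define the shell
$$\Sigma=\{\theta:1-r^2\le\|\theta\|\le1+r^2\}.$$
We say that $\nu$ has {\it spread $r$} if it is rotation-invariant, has a density, satisfies (\ref{eq:norm}), and the density of $\pi$ is $\asymp r^{-D-2}$ throughout $\Sigma$. The lemmas of this section assume this.

Let $J=\lceil\log_2m\rceil$, and let $L$ be the largest power of two with
\begin{equation}
L^D\le\eta^2k/(J\Lambda).
\label{eq:L}
\end{equation}
Here $\eta$ is a small constant, chosen in the proofs of Lemmas~\ref{lem:threshold} and~\ref{lem:main}. We assume $k\ge C\Lambda^2$, so that $L$ exists. Response regions have radius of order $r$, and we will resolve $f$ down to the scale $r/L$.

\subsection{The winner-take-all threshold}

Define
$$H(x,\tau)=\{\theta:\theta\cdot x\ge1+r^2\tau\},\qquad \tau_0=\tfrac12L^{-D/2},\qquad \Omega=S\times[-\tau_0,\tau_0].$$
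Let $1+r^2\tau(x)$ be the $k$th largest of the $\theta_j\cdot x$.

\begin{lemma}
With probability at least $1-\delta/m^2$, we have $|\tau(x)|\le\tau_0$ for all $x\in S$. Almost surely, for every continuous $f$ and every $w$, the supremum of $|f-w\cdot z|$ is unchanged if we restrict to those $x$ at which $z_j(x)=\one[\theta_j\in H(x,\tau(x))]$ for all $j$.
\label{lem:threshold}
\end{lemma}

The function $\tau(x)$ is rough and depends on every row. We deal with it by treating $\tau$ as a free variable and approximating functions on $\Omega$.

\subsection{Smooth functions as mixtures of response regions}

For $\ell\ge1$, a smooth function $u$ on $S$, and a pair $\uu=(u_0,u_1)$ of such functions, put
$$\|u\|_\ell=\max_{j\le d}\,(r/\ell)^j\|\nabla^ju\|_\infty,\qquad \|\uu\|_\ell=\|u_0\|_\ell+\ell^{-1}\|u_1\|_\ell .$$
A function $U$ on $\Omega$ has {\it cost at most $B$} if it can be written as
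$$U(x,\tau)=\sum_{\ell=1,2,4,\ldots,L}\big(u_{\ell,0}(x)+\tau u_{\ell,1}(x)\big)+R(x,\tau),\qquad \sum_\ell\ell^\sigma\|\uu_\ell\|_\ell+L^\sigma\sup_\Omega|R|\le B.$$
Note that this implies $\sup|U|\le B$. We also need a description of sampling noise. Call a measurable function $E$ on $\Omega$ {\it $B$-regular} if $|E|\le BL^{-D/2}$ and
$$|E(x,\tau)-E(x',\tau')|\le BL^{-D/2}\left(\frac{\|x-x'\|}r+\frac1L\right)^{1/2}\quad\mbox{whenever $\|x-x'\|\le r$}.$$

\begin{lemma}
(a) If $s\le\sigma$, then $u(x)$ and $\tau u(x)$ have cost at most $C(\|u\|_\infty+r^sL^{\sigma-s}\log(2L)\|u\|_{C^s})$.

(b) A $B$-regular function has cost at most $CB$.
\label{lem:cost}
\end{lemma}

Giving each row a weight proportional to $g(\theta_j)$ produces, in expectation, the mixture
$$F_g(x,\tau)=\int_{H(x,\tau)}g\,d\pi .$$
Its fluctuations near $x$ are governed by the rows that are about to switch on or off there, that is, by the slab
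$$Z(x)=\{\theta\in\Sigma:|\theta\cdot x-1|\le r^2/L\}.$$
Call $g$ {\it $B$-admissible} if it vanishes outside $\Sigma$ and
$$\|g\|_\infty\le BL^{(D-1)/2},\qquad \int_{Z(x)}g^2\,d\pi\le B^2/L\quad\mbox{for every $x\in S$}.$$
The next lemma is the analytic core of the paper. Having the slab condition at every $x$ is what makes the final bound uniform.

\begin{lemma}
If $U$ has cost at most $B$, there is a $CB$-admissible $g$ with $\sup_\Omega|F_g-U|\le CBL^{-\sigma}$.
\label{lem:rep}
\end{lemma}

\subsection{Correcting the sampling error}

For a fixed set $I$ of row indices, the error made by sampling the mixture is
$$E_g(x,\tau)=\frac{m}{k|I|}\sum_{j\in I}g(\theta_j)\one[\theta_j\in H(x,\tau)]-F_g(x,\tau).$$

\begin{lemma}
Let $|I|\ge m/(6J)$, and let $g$ be $B$-admissible and independent of the rows in $I$. With probability at least $1-\delta/m^2$, the function $E_g$ is $C\eta B$-regular. Here $C$ does not depend on $\eta$.
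\label{lem:sample}
\end{lemma}

For small $\eta$, the error thus costs at most half as much as the original target. We can make it the target of a fresh batch of rows, and repeat.

\begin{lemma}
Let $|I|\ge m/3$, and let $U$ have cost at most $B$ and be independent of the rows in $I$. With probability at least $1-J\delta/m^2$, there are weights $w_j$ such that
$$\sup_\Omega\Big|\sum_{j\in I}w_j\one[\theta_j\in H(x,\tau)]-U(x,\tau)\Big|\le CBL^{-\sigma}.$$
\label{lem:main}
\end{lemma}

\subsection{An optimal approximation bound}

Applied to $U=f$, Lemma~\ref{lem:main} leaves an error of order $L^{-\sigma}$ however smooth $f$ is. We gain a further factor of $r$ from the fact that exactly $k$ units fire. Because of this, the weights $f(\theta_j/\|\theta_j\|)/k$ already have error $O(r)$, and the lemma is needed only for what they leave behind.

Take $\nu$ uniform on $\Sigma$. The left side of (\ref{eq:norm}) is then continuous in $r$ and is $\asymp r^D$. So for $k\le cm$, some $r\asymp(k/m)^{1/D}$ satisfies (\ref{eq:norm}). This distribution is that of~\cite{DT20} with the row lengths perturbed by $O((k/m)^{2/D})$. It does not depend on $f$ or $s$.

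\begin{thm}
Let $C\Lambda^2\le k\le cm$, and let $\nu$ be uniform on $\Sigma$, with $r$ as above. If $\|f\|_{C^s}\le1$, then with probability at least $1-\delta$,
$$\err(f)\ \le\ C\Lambda^3\left(m^{-s/D}+m^{-1/D}k^{-(D-1)/(2D)}\right).$$
In particular, if $s\le d/2$ and $k$ is at least of order $m^{2(s-1)/(d-2)}$, then $\err(f)=O(\Lambda^3m^{-s/(d-1)})$.
\label{thm:main}
\end{thm}

For example, with $d=50$ and two derivatives, about $m^{1/24}$ active units suffice to square the rate in (\ref{eq:old}). The same lemmas apply to two more familiar matrices.

\begin{thm}
Let $\|f\|_{C^s}\le1$ and $k\ge C\Lambda^2$. Each of the following holds with probability at least $1-\delta$.

(a) If $\Theta$ has independent standard Gaussian entries and $k\le m/4$, then $\err(f)\le C\Lambda^3k^{-\min(s,\sigma)/D}$.

(b) If the rows are uniform on the unit sphere of $\R^{d+2}$, each $x\in S$ is presented as $(x,0,0)$, and $k\le cm$, then
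$$\err(f)\le C\Lambda^3\left((rk^{-1/D})^s+rk^{-\sigma/D}\right),\qquad r=(k/m)^{1/(d+1)}.$$
\label{thm:other}
\end{thm}

When $k\asymp m$ and $s\le d/2$, both bounds are $O(\Lambda^3m^{-s/D})$. In this regime (\ref{eq:old}) does not tend to zero.

\section{How sparse can the representation be?}

\begin{thm}
(a) For any random choice of $m$ bounded measurable functions on $S$, there is a fixed $f$ with $\|f\|_{C^s}\le1$ whose uniform distance from their span is at least $cm^{-s/D}$ with probability at least $3/4$.

(b) Let $\Theta$ be any $m\times d$ matrix, let $k\le m/2$, and break ties by index. There are $x,x'\in S$ with $z(x)=z(x')$ and
$$\|x-x'\|\ge c\,(k/m)^{1/D}k^{-4/3}.$$
Hence for one of the coordinate functions $f(x)=x_i$, every function of $z$, linear or not, has uniform error at least $c\,(k/m)^{1/D}k^{-4/3}$.
\label{thm:lower}
\end{thm}

By (a), the rate in Theorem~\ref{thm:main} is optimal up to logarithms whenever its first term dominates. By (b), when $k$ is polylogarithmic in $m$, no amount of smoothness improves the exponent $1/D$. Ignoring logarithms, for $1<s\le d/2$ the least $k$ at which a winner-take-all code achieves the optimal rate lies between
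$$m^{3(s-1)/(4d-7)}\qquad\mbox{and}\qquad m^{2(s-1)/(d-2)}.$$
The two exponents differ by a factor of less than $3$.

\section{Discussion}

A random binary code with a linear readout can approximate functions with up to $d/2$ derivatives essentially as well as any linear method of the same size. The price is a number of active units that grows as a power of $m$.

Several things are not settled here. The second term of Theorem~\ref{thm:main} is not matched by our lower bound. Its exponent agrees with the saturation order found in $L^2$ for spherical networks with fixed thresholds~\cite{MX25}, so it may be sharp for these random codes. For unit rows and unpadded inputs we prove only Theorem~\ref{thm:unit}, and do not reach the optimal rate. We have not tracked the dependence of the constants on $d$. Lastly, the weights behind Theorem~\ref{thm:main} are built for a fixed $f$ by repeated correction, and it would be interesting to know whether a rule as simple as the Hebbian one of~\cite{DT20} can find comparable weights.

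\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:avg}}

Since $A$ commutes with rotations, it commutes with the rotation fields. If $O$ is the planar rotation taking $x$ to $x'$, then $O$ moves no point by more than $\|x-x'\|$, and $|Au(x')-Au(x)|\le\|u\circ O-u\|_\infty$. So $A$ increases neither sup norms nor H\"older constants.

Write $s=n_0+\alpha$ with $0<\alpha\le1$. Apply the inequality $\|(1-A)v\|_\infty\le Cr\max\|\nabla v\|_\infty$ a total of $n_0$ times, and then use the H\"older condition once. This gives $\|(1-A)^{n_0+1}u\|_\infty\le Cr^s\|u\|_{C^s}$. Each further factor of $1-A$ at most doubles the norm.

\subsection{Proof of Lemma~\ref{lem:bern}}

We use two standard facts about a class of sets of VC dimension $V$. It has a $(1/n)$-net of size $(Cn)^{CV}$ in the metric $\nu(H\triangle H')$~\cite{D78}. Also, with probability $1-\delta'$, each of its members of mass at most $1/n$ contains at most $C(V\log(2n)+\log(1/\delta'))$ of $n$ sample points~\cite[Theorem 5.1]{BBL05}.

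The sets in the lemma, and their pairwise symmetric differences, have VC dimension at most $C$. Apply Bernstein's inequality to $g\one_{H'}$ for each $H'$ in the net, with a union bound. Passing from $H'$ to a set $H$ within $1/n$ of it changes the empirical and true means by at most $C\|g\|_\infty\Lambda/n$. It changes the integral of $g^2$ by at most $\|g\|_\infty^2/n$.

\subsection{Proof of Theorem~\ref{thm:unit}}

We have $f-Ah=(1-A)^{\lceil s\rceil}f$. By Lemma~\ref{lem:avg}, this is $O(r^s)$, and $h$ is $C$-Lipschitz. Since exactly $k$ units fire,
\begin{equation}
\widehat f(x)-Ah(x)=\frac1k\sum_j\big(h(\theta_j)-Ah(x)\big)z_j(x).
\label{eq:unit}
\end{equation}
By Lemma~\ref{lem:bern} with $g=1$, every cap of radius $Cr$ contains at least $k$ rows. So all winners are within $Cr$ of $x$, and (\ref{eq:unit}) is $O(r)$. This suffices if $k\le\Lambda$.

Suppose $k>\Lambda$. The cap $K_x$ of mass $k/m$ centered at $x$ contains $k+O(\sqrt{k\Lambda})$ rows, and these form a subset or a superset of the winners. Replacing $z_j(x)$ by $\one[\theta_j\in K_x]$ therefore changes (\ref{eq:unit}) by $O(r\sqrt{\Lambda/k})$. The resulting sum has mean zero.

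To bound it for all $x$, take an $r$-net of $S$ of size $O(m)$. For a net point $e$ within $r$ of $x$, write $h-Ah(x)=(h-h(e))+(h(e)-Ah(x))$. Both terms are $O(r)$ within distance $Cr$ of $e$. Apply Lemma~\ref{lem:bern} to the function $h-h(e)$ restricted to that neighborhood, for each $e$, and to the constant function. The sum is then $O(r\sqrt{\Lambda/k})$.

\subsection{Proof of Lemma~\ref{lem:threshold}}

We first record some geometry. Write $\bar\theta=\theta/\|\theta\|$. For $x\in S$,
\begin{equation}
\theta\in\Sigma\cap H(x,-1)\quad\Longrightarrow\quad\|\bar\theta-x\|^2\le2-2\,\frac{1-r^2}{1+r^2}\le4r^2 .
\label{eq:local}
\end{equation}
Parametrize $\theta=(1+r^2t)x+rv$ with $v\perp x$, so that $d\theta=r^{D+2}dv\,dt$. For $|t|\le1$,
\begin{equation}
\theta\in\Sigma\quad\Longleftrightarrow\quad\|v\|^2\le(1-t)(2+r^2+r^2t).
\label{eq:disk}
\end{equation}
It follows that $\pi(Z(x))\le C/L$. Also $\pi(H(x,0))=1$, so $\pi(H(x,-\tau_0))\ge1+c\tau_0$ and $\pi(H(x,\tau_0))\le1-c\tau_0$.

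By (\ref{eq:L}), $\sqrt{\Lambda/k}\le2\eta\tau_0$. For small $\eta$, Lemma~\ref{lem:bern} with $g=1$ then shows that every $H(x,-\tau_0)$ contains more than $k$ rows and every $H(x,\tau_0)$ contains fewer. This is the first claim.

Almost surely, the rows lying on any one hyperplane are affinely independent. If several rows tie for the $k$th place at $x$, an arbitrarily small perturbation of $x$ can therefore put any chosen subset of them strictly ahead of the others. So $z(x)$ is also the code of points arbitrarily close to $x$ at which the $k$th and $(k+1)$st values differ. The second claim follows from the continuity of $f$.

\subsection{Proof of Lemma~\ref{lem:cost}}

Let $A_\ell$ be the local average with kernel proportional to $\varphi(\ell^2\|x-x'\|^2/r^2)$, for a fixed smooth bump $\varphi\ge0$ supported in $[-1,1]$ with $\varphi(0)>0$. Put $P_\ell=1-(1-A_\ell)^d$ and $\epsilon_\ell=\|u-P_\ell u\|_\infty$. Since $P_\ell$ is $A_\ell$ times a polynomial in $A_\ell$, differentiating the kernel gives $\|P_\ell v\|_\ell\le C\|v\|_\infty$ for bounded $v$.

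The $A_\ell$ act as scalars on each space of spherical harmonics, so they commute. Hence
$$P_\ell-P_{\ell/2}=P_\ell(1-P_{\ell/2})-P_{\ell/2}(1-P_\ell),$$
and $\|(P_\ell-P_{\ell/2})u\|_\ell\le C(\epsilon_\ell+\epsilon_{\ell/2})$. Telescoping from $P_1u$ to $P_Lu$ shows that $u$ and $\tau u$ have cost at most
$$C\Big(\|u\|_\infty+\sum_{\ell=1,2,4,\ldots,L}\ell^\sigma\epsilon_\ell\Big).$$
For (a), Lemma~\ref{lem:avg} gives $\epsilon_\ell\le C(r/\ell)^s\|u\|_{C^s}$. For (b), take $u=E(\cdot,0)$. Then $|E-u|\le BL^{-\sigma}$, and $\epsilon_\ell\le C\|(1-A_\ell)u\|_\infty\le CBL^{-D/2}\ell^{-1/2}$. Since $\sigma-1/2=D/2$, the sum is $O(B)$.

\subsection{Proof of Lemma~\ref{lem:rep}}

We first show how to reproduce a pair $\uu$ approximately, by working at a finer scale.

\begin{lemma}
There is a constant $C_0$ with the following property. If $4\le M\le\ell\le L$ and $\|\uu\|_{\ell/M}\le1$, then there is a $C_0\ell^\sigma$-admissible $g$ such that $|\partial_\tau^2F_g|\le C_0\ell^2$ on $\Omega$ and
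$$\big\|\uu-(F_g,\partial_\tau F_g)|_{\tau=0}\big\|_\ell\le C_0M^{-d}.$$
\label{lem:step}
\end{lemma}

\begin{proof}
{\it Step 1: local coordinates.} Take a smooth partition of unity $\{\phi_e\}$ on $S$, indexed by a maximal $(r/100)$-separated set, with $\phi_e$ supported within $r/20$ of $e$ and $\|\nabla^j\phi_e\|_\infty\le Cr^{-j}$ for $j\le d$. Fix $e$ and rotate it to the last coordinate vector. For $\xi,v\in\R^D$ and $\beta\in\R$, write
$$x=\frac{(r\xi,1)}{\rho(\xi)},\qquad \theta=(rv,1+r^2\beta),\qquad \rho(\xi)=\sqrt{1+r^2\|\xi\|^2},\qquad q(\xi)=\frac{\rho(\xi)-1}{r^2}.$$
Then
\begin{equation}
\theta\in H(x,\tau)\quad\Longleftrightarrow\quad\beta\ge q(\xi)+\tau\rho(\xi)-v\cdot\xi .
\label{eq:chart}
\end{equation}
The following hold uniformly in $r$. We have $\|\mbox{grad}\,q(\xi)\|\le\|\xi\|$, each derivative of $q$ of order two or more is bounded on $\R^D$, and the Hessian of $q$ is at least $c$ times the identity on $\|\xi\|\le10$.

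We will reproduce $\phi_e\uu$ using only the box $\|v\|,|\beta|\le1/2$. This box lies in $\Sigma$, and on it $d\pi=\pi_0\,dv\,d\beta$ with $\pi_0\asymp1$. Its points have $\|\bar\theta-e\|\le r$. By (\ref{eq:local}), it meets $H(x,-1)$ only if $\|x-e\|\le3r$, and then $\|\xi\|\le4$. Each $x$ and each $\theta$ is thus affected by $O(1)$ of the points $e$, and it suffices to treat one of them. On $\|\xi\|\le4$, the norm $\|u\|_\ell$ is comparable to $\max_{|\alpha|\le d}\ell^{-|\alpha|}\sup|\partial_\xi^\alpha u|$.

Below, $u$ denotes either $\phi_eu_0$ or $\phi_eu_1/(\ell\rho)$. It is supported in $\|\xi\|\le1/8$, it satisfies $|u|\le C$, and its derivatives of order at most $d$ are $O((\ell/M)^d)$.

\medskip\noindent{\it Step 2: the construction.} Fix a smooth $\chi$ supported in $\|v\|\le1/2$ and equal to $1$ on $\|v\|\le1/4$. Fix a nonzero, even, smooth $\Phi$ supported in $[-1,1]$ with Fourier transform $\widehat\Phi\ge0$. Let $\Psi=\Phi^{(n)}$ with $4d\le n\le4d+2$, and define
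$$G(v,\beta)=\ell^D\chi(v)\int u(\xi')\,\Psi\big(\ell(\beta-q(\xi')+v\cdot\xi')\big)\,d\xi',\qquad g=-\partial_\beta G/\pi_0 .$$
As $\ell\ge4$, $G$ is supported in the box. Write $T_\Psi u$ for the resulting $F_g$. By (\ref{eq:chart}),
$$T_\Psi u(\xi,\tau)=\int G\big(v,\,q(\xi)+\tau\rho(\xi)-v\cdot\xi\big)\,dv .$$
Put $Q(\xi,\zeta)=\int_0^1\mbox{grad}\,q(\xi+t\zeta)\,dt$, so that $q(\xi+\zeta)-q(\xi)=Q(\xi,\zeta)\cdot\zeta$. Substituting $\xi'=\xi+y/\ell$ and shifting $v$ by $Q$ gives
\begin{equation}
T_\Psi u(\xi,\tau)=\int u(\xi+y/\ell)\,\kappa\big(Q(\xi,y/\ell),\,y,\,\ell\tau\rho(\xi)\big)\,dy,\qquad \kappa(p,y,t)=\int\chi(v+p)\Psi(t+v\cdot y)\,dv .
\label{eq:kernel}
\end{equation}
Integrating by parts $4d$ times in the direction of $y$ shows that $\kappa$ and its derivatives in $(p,t)$ are $O((1+\|y\|)^{-4d})$, uniformly in $p$ and $t$. In particular, $|\partial_\tau^2T_\Psi u|\le C\ell^2$.

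\medskip\noindent{\it Step 3: accuracy.} Write $\Psi(t)=(2\pi)^{-1}\int\widehat\Psi(\lambda)e^{i\lambda t}d\lambda$; in this step $\pi$ is the number. Fourier inversion for $\chi$ gives, for $|\gamma|\le d$,
$$\int y^\gamma\kappa(p,y,0)\,dy=(2\pi)^{D-1}\,i^{|\gamma|}\,\partial^\gamma\chi(p)\int|\lambda|^{-D}\lambda^{-|\gamma|}\,\widehat\Psi(\lambda)\,d\lambda .$$
The integrals converge absolutely because $\widehat\Psi=(i\lambda)^n\widehat\Phi$. For $\|p\|<1/4$, the right side is zero if $\gamma\ne0$. If $\gamma=0$ it equals
$$a(\Psi)=(2\pi)^{D-1}\int|\lambda|^{-D}\widehat\Psi(\lambda)\,d\lambda,$$
which is nonzero for even $n$ and zero for odd $n$.

Let $\Xi(\xi,\zeta;y)=u(\xi+\zeta)\,\kappa(Q(\xi,\zeta),y,0)$. Its derivatives of order at most $d$ in $(\xi,\zeta)$ are $O((\ell/M)^d(1+\|y\|)^{-4d})$. If $\|\zeta\|<1/16$ and $u(\xi+\zeta)\ne0$, then $\|Q(\xi,\zeta)\|<1/4$. Hence, for all $\xi$ and all $\|\zeta\|<1/16$,
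\begin{equation}
\int y^\gamma\,\Xi(\xi,\zeta;y)\,dy=\one[\gamma=0]\,a(\Psi)\,u(\xi+\zeta).
\label{eq:moments}
\end{equation}
Now $\partial_\xi^\alpha T_\Psi u(\xi,0)=\int(\partial_\xi^\alpha\Xi)(\xi,y/\ell;y)\,dy$. Expand the integrand about $\zeta=0$, with a remainder of order $d-|\alpha|$. Differentiating (\ref{eq:moments}) shows that the constant term integrates to $a(\Psi)\partial^\alpha u(\xi)$ and the other Taylor terms integrate to zero. Bounding the remainder gives
\begin{equation}
\big|\partial_\xi^\alpha\big(T_\Psi u(\xi,0)-a(\Psi)u(\xi)\big)\big|\le C\ell^{|\alpha|-d}(\ell/M)^d=C\ell^{|\alpha|}M^{-d}\qquad(|\alpha|\le d).
\label{eq:accuracy}
\end{equation}
When $|\alpha|=d$ no expansion is needed, as each of the two terms obeys the bound.

By (\ref{eq:kernel}), $\partial_\tau T_\Psi u=\ell\rho\,T_{\Psi'}u$. Take $\Psi_0=\Phi^{(4d)}/a(\Phi^{(4d)})$ and $\Psi_1=\Phi^{(4d+1)}/a(\Phi^{(4d+2)})$. Then $a(\Psi_0)=a(\Psi_1')=1$ and $a(\Psi_0')=a(\Psi_1)=0$. By (\ref{eq:accuracy}), the function
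$$T_{\Psi_0}(\phi_eu_0)+T_{\Psi_1}\big(\phi_eu_1/(\ell\rho)\big)$$
and its $\tau$-derivative reproduce $\phi_e\uu$ at $\tau=0$ to the required accuracy. It remains to show that the $g$ of Step 2 is $C\ell^\sigma$-admissible.

\medskip\noindent{\it Step 4: the sup bound.} We have
$$|\partial_\beta G|\le C\ell^{D+1}\,\mbox{vol}\{\xi':\|\xi'\|\le1/8,\ |q(\xi')-v\cdot\xi'-\beta|\le1/\ell\}.$$
The function $q(\xi')-v\cdot\xi'$ has its minimizer in the unit ball. At distance $t\le2$ from the minimizer, its radial derivative is at least $ct$. In polar coordinates about that point the volume element is $t^{D-1}dt\le Ct\,dt$, so the volume above is $O(1/\ell)$. Thus $|g|\le C\ell^D\le C\ell^\sigma L^{(D-1)/2}$.

\medskip\noindent{\it Step 5: the slab bound.} By (\ref{eq:chart}), it suffices to show that for $\|\xi\|\le4$ and $|\tau|\le1/L$,
\begin{equation}
\int\big|\partial_\beta G\big(v,\,q(\xi)+\tau\rho(\xi)-v\cdot\xi\big)\big|^2\,dv\le C\ell^{D+1}.
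\label{eq:pencil}
\end{equation}
Indeed, integrating over $\tau$ then gives $\int_{Z(x)}g^2d\pi\le C\ell^{2\sigma}/L$.

Put $b(\zeta)=\tau\rho(\xi)+q(\xi)-q(\xi+\zeta)$, and note that $|b(0)|\le2/\ell$. Expanding the square and using symmetry, the left side of (\ref{eq:pencil}) is at most $C\ell^{2D+2}$ times the integral of $|\Gamma|$ over $\|\zeta'\|\le\|\zeta\|\le5$, where
$$\Gamma(\zeta,\zeta')=\int\chi(v)^2\,\Psi'\big(\ell(b(\zeta)+v\cdot\zeta)\big)\,\Psi'\big(\ell(b(\zeta')+v\cdot\zeta')\big)\,dv .$$
Write $\zeta'=\mu\zeta+\omega$ with $\omega\perp\zeta$ and $|\mu|\le1$. The first factor $\Psi'$ is supported on a slab of width $2/(\ell\|\zeta\|)$ and is constant in the direction of $\omega$. Integrating by parts $4d$ times in that direction gives
$$|\Gamma|\le C(\ell\|\zeta\|)^{-1}(1+\ell\|\omega\|)^{-4d}.$$

If $\Gamma\ne0$, then for some $\|v\|\le1/2$ both arguments of $\Psi'$ lie in $[-1,1]$. This forces $|b(\zeta')-\mu b(\zeta)|\le2/\ell+\|\omega\|$. Since $b$ is Lipschitz on the relevant ball,
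$$|b(\mu\zeta)-\mu b(\zeta)-(1-\mu)b(0)|\le C(1/\ell+\|\omega\|).$$
As a function of $\mu$, the expression on the left vanishes at $0$ and $1$ and has second derivative at most $-c\|\zeta\|^2$. Its absolute value is therefore at least $c|\mu(1-\mu)|\,\|\zeta\|^2$. So, given $\zeta$ and $\omega$, the number $\mu$ is confined to a set of measure $C(1/\ell+\|\omega\|)/\|\zeta\|^2$. Since $d\zeta'=\|\zeta\|\,d\mu\,d\omega$,
$$\int|\Gamma|\,d\zeta'\le\frac{C}{\ell\|\zeta\|^2}\int_{\R^{D-1}}\frac{1/\ell+\|\omega\|}{(1+\ell\|\omega\|)^{4d}}\,d\omega\le\frac{C\ell^{-D-1}}{\|\zeta\|^2}.$$
This is integrable over $\|\zeta\|\le5$ because $D\ge3$, and (\ref{eq:pencil}) follows.
\end{proof}

We can now prove Lemma~\ref{lem:rep}. Fix a constant $M\ge4$ with $C_0M^{-d}\le M^{-\sigma}/2$. Admissibility constants add when functions are added, so it is enough to treat one pair $\uu_\ell$ from the decomposition of $U$. Let $B_\ell=\ell^\sigma\|\uu_\ell\|_\ell$, let $\ell_i=M^i\ell$, and let $n\ge0$ be the largest index with $\ell_n\le L$.

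Apply Lemma~\ref{lem:step} at the levels $\ell_1,\ldots,\ell_n$, each time to the residual pair left by the previous step. After step $i$, the residual has $\|\cdot\|_{\ell_i}$-norm at most $2^{-i}\ell_i^{-\sigma}B_\ell$. The function $g_i$ produced at that step is $C2^{-i}B_\ell$-admissible. Since $\sigma\ge2$, it also satisfies $|\partial_\tau^2F_{g_i}|\le C2^{-i}B_\ell$.

Let $g=\sum_ig_i$, which is $CB_\ell$-admissible. The difference between $F_g$ and $u_{\ell,0}+\tau u_{\ell,1}$ has two parts. The Taylor remainders in $\tau$ contribute $O(B_\ell\tau_0^2)=O(B_\ell L^{-\sigma})$. The last residual contributes at most $\ell_n^{-\sigma}B_\ell\le M^\sigma B_\ell L^{-\sigma}$, because $\tau_0\ell_n\le1$. Summing over $\ell$ and adding $\sup|R|$ finishes the proof.

\subsection{Proof of Lemma~\ref{lem:sample}}

Suppose $\theta\in\Sigma$ and $\theta\cdot x''=1$ for some $x''\in S$. The component of $\theta$ orthogonal to $x''$ has length at most $2r$. So $\theta\in Z(x)$ for every $x\in S$ within $r/(3L)$ of $x''$.

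Now let $\theta\in\Sigma$ lie in exactly one of $H(x,\tau)$ and $H(x',\tau')$, where $|\tau|,|\tau'|\le\tau_0\le1/L$. Either $\theta\in Z(x)\cup Z(x')$, or $\theta\cdot x''=1$ at some point of the arc from $x$ to $x'$. All such $\theta$ are therefore covered by $O(1+L\|x-x'\|/r)$ slabs, and
$$\int_{H(x,\tau)\triangle H(x',\tau')}g^2\,d\pi\le CB^2\left(\frac{\|x-x'\|}r+\frac1L\right).$$
When $\|x-x'\|=5r$, the two halfspaces are disjoint within $\Sigma$, by (\ref{eq:local}). Hence also $\int_{H(x,\tau)}g^2d\pi\le CB^2$.

Apply Lemma~\ref{lem:bern} to the rows in $I$ and multiply by $m/k$. By (\ref{eq:L}), $m\Lambda/(k|I|)\le6\eta^2L^{-D}$. So the sampling error on a set $H$ is at most
$$C\eta L^{-D/2}\Big(\int_Hg^2\,d\pi\Big)^{1/2}+C\eta^2L^{-D}\cdot BL^{(D-1)/2}.$$
The second term is at most $C\eta BL^{-D/2}L^{-1/2}$. Taking $H=H(x,\tau)$ gives the first condition for regularity. Taking the two set differences of $H(x,\tau)$ and $H(x',\tau')$ gives the second.

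\subsection{Proof of Lemma~\ref{lem:main}}

Split $I$ into batches $I_1,\ldots,I_J$, each of size at least $m/(6J)$, and put $U_1=U$. Suppose $U_i$ has cost at most $B_i=2^{1-i}B$ and is independent of the rows in $I_i,\ldots,I_J$. Let $g_i$ be the function given by Lemma~\ref{lem:rep}; the constructions are explicit, so it depends measurably on the other rows. Give each $j\in I_i$ the weight $mg_i(\theta_j)/(k|I_i|)$, and set $U_{i+1}=-E_{g_i}$, computed on $I_i$.

By Lemmas~\ref{lem:sample} and~\ref{lem:cost}(b), except with probability $\delta/m^2$, the cost of $U_{i+1}$ is at most $C\eta B_i$. This $C$ does not depend on $\eta$, so we may choose $\eta$ to make the cost at most $B_i/2$.

Batch $i$ contributes $F_{g_i}+E_{g_i}=U_i-U_{i+1}+O(B_iL^{-\sigma})$. The sum over all batches is thus $U-U_{J+1}+O(BL^{-\sigma})$. Finally, $|U_{J+1}|\le2^{-J}B\le B/m\le BL^{-\sigma}$.

\subsection{Proof of Theorem~\ref{thm:main}}

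We prove a little more. Let $\nu$ be uniform on $\{a\le\|\theta\|\le1+r^2\}$, for any $0\le a\le1-r^2$, and suppose (\ref{eq:norm}) holds. We show that
\begin{equation}
\err(f)\le C\Lambda^3\left((rk^{-1/D})^s+rk^{-\sigma/D}\right).
\label{eq:general}
\end{equation}
The theorem is the case $a=1-r^2$, where $r\asymp(k/m)^{1/D}$. We may assume $s\le\sigma$, since at $s=\sigma$ the second term already dominates.

By (\ref{eq:disk}), $\Sigma\cap H(x,0)$ has volume $\asymp r^{D+2}$, so $\nu$ has spread $r$. Every row in a halfspace $H(x,\tau)$ with $|\tau|\le1$ belongs to $\Sigma$.

Split the rows into halves $I_1,I_2$, each of size at least $m/3$. Start with the weights $w_j^0=f(\bar\theta_j)/k$, and consider a point $x$ as in Lemma~\ref{lem:threshold}. Exactly $k$ units fire, so
$$w^0\cdot z(x)-f(x)=\frac1k\sum_j\big(f(\bar\theta_j)-f(x)\big)z_j(x)=(V+W_1+W_2)(x,\tau(x)),$$
where
\begin{align*}
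V(x,\tau)&=\int_{H(x,\tau)}\big(f(\bar\theta)-f(x)\big)\,d\pi,\\
W_i(x,\tau)&=\frac1k\sum_{j\in I_i}\big(f(\bar\theta_j)-f(x)\big)\one[\theta_j\in H(x,\tau)]-\frac{|I_i|}mV(x,\tau).
\end{align*}

We first bound the cost of $V$. In the coordinates of (\ref{eq:disk}), $-\partial_\tau V$ is a bounded constant times the integral of $f(\bar\theta)-f(x)$ over the ball of vectors $v$ at height $t=\tau$. For $|\tau|\le1/2$, the radius of this ball is a bounded Lipschitz function of $\tau$. The integrand is $O(r)$ by (\ref{eq:local}), and is $O(r^2)$-Lipschitz in $\tau$. So $\partial_\tau V$ is $O(r)$-Lipschitz in $\tau$, and
$$V(x,\tau)=(A-1)f(x)-\tau a'(A'-1)f(x)+O(r\tau^2).$$
Here $A$ and $A'$ are local averages of radius $2r$, and $a'=O(1)$ does not depend on $x$. Both $(A-1)f$ and $(A'-1)f$ have sup norm $O(r)$ and $C^s$ norm at most $2$. By Lemma~\ref{lem:cost}(a) and $\tau_0^2\le L^{-\sigma}$, the cost of $V$ is at most
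$$B=C\left(r+r^sL^{\sigma-s}\log(2L)\right).$$

Next consider $W_i$. Take an $r$-net of $S$, of size $O(r^{-D})=O(m)$. For each net point $e$, let $g_e(\theta)=f(\bar\theta)-f(e)$ if $\theta\in\Sigma$ and $\|\bar\theta-e\|\le4r$, and let $g_e(\theta)=0$ otherwise. Since $\pi(Z(x))\le C/L$, the function $g_e$ is $Cr$-admissible and $\one_\Sigma$ is $C$-admissible. For $\|x-e\|\le2r$, (\ref{eq:local}) gives
$$W_i(x,\tau)=\frac{|I_i|}m\Big(E_{g_e}(x,\tau)-\big(f(x)-f(e)\big)E_{\one_\Sigma}(x,\tau)\Big),$$
with the sampling errors computed on $I_i$. Any two points at distance at most $r$ are within $2r$ of a common net point. Lemma~\ref{lem:sample} and the Lipschitz property of $f$ thus show that $W_i$ is $Cr$-regular. By Lemma~\ref{lem:cost}(b), its cost is $O(r)$.

The function $W_i$ depends only on the rows in $I_i$. We can therefore apply Lemma~\ref{lem:main} to $-(V+W_1)$ using the rows in $I_2$, and to $-W_2$ using the rows in $I_1$. Add the resulting weights to $w^0$ and evaluate at $\tau=\tau(x)$. By Lemma~\ref{lem:threshold},
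$$\err(f)\le CBL^{-\sigma}\le C\left(rL^{-\sigma}+(r/L)^s\log(2L)\right).$$
Since $1/L\le C(\Lambda^2/k)^{1/D}$, $\log(2L)\le C\Lambda$ and $2\sigma/D\le2$, this gives (\ref{eq:general}).

\subsection{Proof of Theorem~\ref{thm:other}}

(a) Let $t>1/2$ be the upper $(k/m)$-quantile of the standard normal distribution, so that $k/m\asymp t^{-1}e^{-t^2/2}$. After the rows are divided by $t$, (\ref{eq:norm}) holds. Take $r=1/(20t)$. On $\Sigma$, the density of $\nu$ is $\asymp t^de^{-t^2/2}$, so that of $\pi$ is $\asymp t^{d+1}\asymp r^{-D-2}$. Thus $\nu$ has spread $r$.

We may assume $s\le\sigma$. By Lemma~\ref{lem:cost}(a), the function $U(x,\tau)=f(x)$ has cost $O(L^{\sigma-s}\log(2L))$. Lemmas~\ref{lem:main} and~\ref{lem:threshold} give $\err(f)\le CL^{-s}\log(2L)\le C\Lambda^3k^{-s/D}$.

(b) Only the first $d$ coordinates of each row matter, and these are uniformly distributed in the unit ball of $\R^d$. After rescaling, this is the case $a=0$ of (\ref{eq:general}). There the left side of (\ref{eq:norm}) is continuous in $r$ and is $\asymp r^{d+1}$, so (\ref{eq:norm}) holds for some $r\asymp(k/m)^{1/(d+1)}$.

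\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Place congruent smooth bumps $b_1,\ldots,b_{8m}$, of height $cm^{-s/D}$, on disjoint caps of radius $\asymp m^{-1/D}$. Every signed sum $f=\sum\pm b_i$ then has $\|f\|_{C^s}\le1$ and $\|f\|_{L^2}\ge cm^{-s/D}$, using normalized surface measure.

Let $P$ be the orthogonal projection onto the span of the $m$ features. The average of $\|Pf\|_{L^2}^2$ over all signs is
$$\sum_i\|Pb_i\|_{L^2}^2\le m\|b_1\|_{L^2}^2=\|f\|_{L^2}^2/8 .$$
So for some fixed choice of signs, the expectation of $\|Pf\|_{L^2}^2$ over the features is at most $\|f\|_{L^2}^2/8$. By Markov's inequality, with probability at least $3/4$ the $L^2$ distance from $f$ to the span is at least $\|f\|_{L^2}/\sqrt2$. The uniform distance is no smaller.

\medskip
(b) The ranking of the units at $x$ does not change when $x$ is multiplied by a positive number. We may therefore work on the cube $[0,1]^D\times\{1\}$, whose radial projection to $S$ is bi-Lipschitz. On the cube, the set where one unit outranks another is convex. Write $|\cdot|$ for volume.

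Let $G_j$ be the set where unit $j$ has rank in $(k,2k]$, and let $K_j$ be its convex hull. Then $\sum_j|G_j|=k$. Each point of $K_j$ is a convex combination of $d$ points of $G_j$, and any unit that outranks $j$ there also outranks it at one of those points. So $j$ has rank at most $2dk$ on $K_j$, and $\sum_j|K_j|\le2dk$. The units with $|G_j|<|K_j|/(4d)$ or $|G_j|<k/(4m)$ account for at most $3k/4$ of $\sum_j|G_j|$. Hence there is a unit $j$ with
$$|G_j|\ge|K_j|/(4d)\qquad\mbox{and}\qquad|G_j|\ge k/(4m).$$

The diameter $\lambda$ of $K_j$ is at least $c(k/m)^{1/D}$. Project $K_j$ along a diameter of its closure, and call the image $K'$. The length of the chord above a point of $K'$ is a concave function with supremum $\lambda$, so $|K_j|\ge\lambda|K'|/D$. By Fubini's theorem, some line in this direction meets $G_j$ in a set of length at least $|G_j|/|K'|\ge c\lambda$. Choose two points of this set with at least half of its length between them, and let $G$ be the part between them.

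Let $T$ be the set of units that outrank $j$ at one or both of the two points, so that $|T|\le4k$. At any point of $G$, all the winners outrank $j$. They therefore belong to $T$, and they are the top $k$ units of $T$.

Along the line, the scores of these units are affine functions of one variable, which we identify with points in the plane. Identical functions can be separated by tiny shifts that respect the order of their indices. Outside finitely many points of the line, each set of winners is then a $k$-set, that is, a set of $k$ points cut off by a line. This remains true after a small perturbation into general position.

Dey's theorem~\cite{D98} states that $n$ points in general position in the plane have $O(nk^{1/3})$ $k$-sets. So $z$ takes $O(k^{4/3})$ values on $G$, apart from finitely many points. One of these values is taken on a set of length at least $c\lambda k^{-4/3}$, which supplies $x$ and $x'$. Some coordinate of $x$ and $x'$ differs by at least $\|x-x'\|/\sqrt d$, and any function of $z$ errs on that coordinate by half this amount at one of the two points.

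\end{document}
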